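\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{xcolor}
\usepackage[colorlinks=true,allcolors=blue!60!black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}

\title{Mixing of Glauber Dynamics in a Strong External Field\\ via a Two-Spin Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Bandeira, El Alaoui and R\"odder: if the small principal submatrices of the interaction matrix have small norm, then a strong external field makes Glauber dynamics mix in polynomial time. We expand the square of the generator and bound each cross term by a computation on four points. This damps each interaction by the conditional standard deviations of its two spins. In a strong field most of these are small at every configuration, and a spectral gap of at least $1/(5n)$ follows. The proof uses no pinnings, replicas or localization, and no earlier mixing theorem for spin systems.

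The applications to the Sherrington--Kirkpatrick model and to $\mathbb{Z}_2$ synchronization with side information follow, with mixing time $O(n^2)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A symmetric matrix $J\in\RR^{n\times n}$ and a vector $h\in\RR^n$ define the quadratic Gibbs measure
\begin{equation}\label{eq:gibbs}
\nu(x)\propto\exp\left(\frac12x^\top Jx+h^\top x\right),\qquad x\in\{\pm1\}^n .
\end{equation}
Glauber dynamics samples from $\nu$ by repeatedly choosing a uniformly random coordinate and resampling it given the others. We are interested in the number of steps it needs from the worst starting point.

Weak interactions give fast mixing whatever the field $h$. Eldan, Koehler and Zeitouni~\cite{EKZ} proved this when $\lambda_{\max}(J)-\lambda_{\min}(J)<1$. The standard test case is the Sherrington--Kirkpatrick (SK) model $J=\beta W$, where $W$ is a GOE matrix: its entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ and $1/n$ respectively. Here the criterion of~\cite{EKZ} covers $\beta<1/4$. Later criteria of Wang~\cite{Wang} and of Guo, Spielman and Zhang~\cite{GSZ} cover $\beta<1/2$. For large $\beta$ the zero-field dynamics is exponentially slow~\cite{Sellke}, so a proof of fast mixing has to make use of the field.

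Bandeira, El Alaoui and R\"odder~\cite{BER} showed that a strong enough constant field gives polynomial mixing at every $\beta$. They deduced this from a deterministic theorem in which only the small principal submatrices of $J$ need to be weak. Their proof shows that two replicas of a pinned measure have high overlap, turns this into a bound on its correlation matrix, and applies the local-to-global framework of~\cite{ALO,CE}. High-temperature results~\cite{BB,EKZ} are used for the small subsystems. Concurrently, Paliy and Sohn~\cite{PS} combined replicas, stochastic localization and drift arguments to prove a gap of order $1/n$ and a modified log-Sobolev inequality in a strong field. They assume that the small submatrices have spectral diameter below $1/4$, in the normalization~\eqref{eq:gibbs}.

In this paper we prove the theorem of~\cite{BER} directly, by the Bochner method. Its form for jump processes, including the use of an auxiliary weight that is constant on squares, is due to Boudou, Caputo, Dai Pra and Posta~\cite{BCDP}. The closest argument to ours is that of Wang~\cite{Wang}, who applied the method to~\eqref{eq:gibbs} at high temperature. The leading term of his two-spin estimate~\cite[Lemma~3.4]{Wang} already contains the conditional variances. However, that estimate requires sufficiently small couplings, and its cubic remainder is not damped by the variances. We add two things. The first is a choice of weight that gives, in a few lines, a two-spin inequality for arbitrary couplings in which every term is damped. The second is the observation that in a strong field this damping suffices at every single configuration.

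\textbf{Organization of the Paper:}
The remainder of this section gives the statements, the idea of the proof and the notation. Section~\ref{sec:local} contains two local estimates, which are combined in Section~\ref{sec:proofs}. Section~\ref{sec:further} treats non-constant fields.

\subsection{Main Results}

The following is an explicit form of~\cite[Theorem~1.1]{BER}, under the same hypothesis.

\begin{theorem}\label{thm:main}
Suppose that a symmetric matrix $J\in\RR^{n\times n}$ and a number $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:hyp}
\|J_{\cS,\cS}\|\le\frac15\qquad\text{for all $\cS\subseteq[n]$ with $|\cS|\le\delta n$.}
\end{equation}
Let $h=\theta\one$ with $\theta\ge22\|J\|/\sqrt\delta$. Then Glauber dynamics for~\eqref{eq:gibbs} has spectral gap at least $1/(5n)$. For $\eps\in(0,1)$ and any starting point, the lazy dynamics is within total variation distance $\eps$ of $\nu$ at all times
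\[
t\ge10n^2\big(1+\|J\|+2\theta\big)+10n\log(1/\eps).
\]
\end{theorem}

Since $\delta\le\sqrt\delta$, one may take $\theta=22\|J\|/\delta$, which is the field strength asserted in~\cite{BER}. The possibility of replacing $\delta$ by $\sqrt\delta$ is pointed out in a remark there. We also recover~\cite[Corollary~1.2]{BER}.

\begin{corollary}\label{cor:SK}
For each $\beta>0$ there is $\theta_0(\beta)$ such that, for every fixed $\theta\ge\theta_0(\beta)$, lazy Glauber dynamics for the SK model $J=\beta W$, $h=\theta\one$ mixes in $O_{\beta,\theta}(n^2)$ steps with probability $1-e^{-\Omega_\beta(n)}$ over $W$.
\end{corollary}

\subsection{Proof Strategy}

Up to sign and scaling, the generator of the dynamics is a sum $L=\sum_iD_i$ of orthogonal projections, one for each spin. A spectral gap follows from an inequality $L^2\succeq\gamma L$ with $\gamma>0$. The diagonal terms of $L^2$ add up to $L$, so only the cross terms need attention.

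Lemma~\ref{lem:twospin} bounds the cross terms using the matrices $\Sigma(x)M(x)\Sigma(x)$. Here $M(x)$ agrees to first order with the off-diagonal part of $J$, up to signs, and the diagonal matrix $\Sigma(x)$ lists the standard deviation of each spin given the others. This standard deviation is exponentially small in the local field at the spin. The interactions shift the vector of local fields by at most $2\|J\|\sqrt n$ in Euclidean norm, so they can cancel a strong external field on at most $\delta n$ sites (Lemma~\ref{lem:fields}). On those sites we use~\eqref{eq:hyp}, and elsewhere we use that $\Sigma(x)$ is small. The exceptional sites depend on $x$, which is harmless because the matrix is bounded for each $x$ separately.

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $J_{\cS,\cS}$ for the principal submatrix indexed by $\cS$ (of norm zero if $\cS=\emptyset$). Expectations are under $\nu$, and $\langle f,f'\rangle=\EE[ff']$. The configuration $x^i$ is $x$ with spin $i$ flipped, and $\nabla_if(x)=f(x)-f(x^i)$.

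Let $A$ be $J$ with its diagonal set to zero. The entries of a matrix are bounded by its norm, so $\|A_{\cS,\cS}\|\le2\|J_{\cS,\cS}\|$ for all $\cS\subseteq[n]$. The vector of \emph{local fields} is $\ell(x)=h+Ax$; thus $\nu(x)/\nu(x^i)=e^{2x_i\ell_i(x)}$. Put
\[
p_i(x)=\frac{\nu(x^i)}{\nu(x)+\nu(x^i)},\qquad q_i=1-p_i,\qquad
\sigma_i=2\sqrt{p_iq_i}=\frac1{\cosh\ell_i},\qquad
\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n).
\]

The operator $D_if=p_i\nabla_if=f-\EE[f\mid(x_k)_{k\ne i}]$ is an orthogonal projection in $L^2(\nu)$. The conditional variance of $f$ given $(x_k)_{k\neq i}$ is $p_iq_i(\nabla_if)^2$, and therefore
\begin{equation}\label{eq:diag}
\langle f,D_if\rangle=\langle D_if,D_if\rangle=\EE[g_i^2],\qquad\text{where } g_i\coloneqq\sqrt{p_iq_i}\,\nabla_if .
\end{equation}
With $L=\sum_iD_i$, Glauber dynamics has kernel $P=I-L/n$, and its lazy version has kernel $(I+P)/2$. The spectral gap is $\gap(P)=1-\lambda_2(P)$.

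\section{Local Estimates}\label{sec:local}

We first bound the inner product of two single-spin updates in terms of $\Sigma$, and then count the sites at which $\Sigma$ can fail to be small.

\subsection{Two-Spin Bounds based on Conditional Variances}

The next lemma holds for every symmetric $J$ and every $h$. Let $\varphi(u)=2u+2u^2e^{4u}$.

\begin{lemma}\label{lem:twospin}
There are symmetric matrices $M(x)$, $x\in\{\pm1\}^n$, with zero diagonal, such that
\begin{align}
\langle D_if,D_jf\rangle&\ge-\EE\big[M_{ij}\,\sigma_ig_i\,\sigma_jg_j\big]
&&\text{for all $f$ and all $i\ne j$,}\label{eq:cross}\\
\|M(x)_{\cS,\cS}\|&\le\varphi\big(\|J_{\cS,\cS}\|\big)
&&\text{for all $x$ and all $\cS\subseteq[n]$.}\label{eq:norm}
\end{align}
\end{lemma}

\begin{proof}
Fix $i\ne j$. Let $a,b,c,d$ be the values of $\nu$ at the corners $x,x^i,x^j,x^{ij}$ of a square, where $x^{ij}=(x^i)^j$. The weight
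\[
w(x)=\left(\frac1a+\frac1b+\frac1c+\frac1d\right)^{-1}
\]
is the same at all four corners. The sum of $\nabla_if\,\nabla_jf$ over these corners is $\big(f(x)-f(x^i)-f(x^j)+f(x^{ij})\big)^2$. Since the squares partition the hypercube,
\begin{equation}\label{eq:square}
\sum_xw(x)\,\nabla_if(x)\,\nabla_jf(x)\ge0 .
\end{equation}
Let $\tau=4J_{ij}x_ix_j$, so that $bc/(ad)=e^{-\tau}$, and let $s=1-e^{-\tau}$. At the point $x$,
\[
\frac{\nu\,p_ip_j}{w}=\frac{bc+ac+ab+abc/d}{(a+b)(a+c)}=1-\frac{a^2s}{(a+b)(a+c)}=1-q_iq_js .
\]
Equivalently,
\[
w=\nu\,p_ip_j\,(1+4q_iq_jM_{ij}),\qquad\text{where }\ 4M_{ij}\coloneqq\frac{s}{1-q_iq_js}.
\]
Substituting this into~\eqref{eq:square} gives~\eqref{eq:cross}, because $p_i\nabla_if=D_if$ and $2p_iq_i\nabla_if=\sigma_ig_i$.

As $s<1$, the function $u\mapsto s/(1-us)$ is nondecreasing on $[0,1]$. Hence $1-e^{-\tau}\le4M_{ij}\le e^\tau-1$. By Taylor's theorem both ends are within $\frac12\tau^2e^{|\tau|}$ of $\tau$, so
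\[
|M_{ij}(x)-x_ix_jJ_{ij}|\le2J_{ij}^2\,e^{4|J_{ij}|}.
\]
Now fix $\cS$ and put $u=\|J_{\cS,\cS}\|$. The matrix $(x_ix_jA_{ij})_{i,j\in\cS}$ has norm $\|A_{\cS,\cS}\|\le2u$. Each row of $J_{\cS,\cS}$ has Euclidean norm at most $u$, so $M(x)_{\cS,\cS}$ differs from that matrix by a symmetric matrix with absolute row sums at most $2u^2e^{4u}$. The norm of a symmetric matrix is at most its largest absolute row sum, and~\eqref{eq:norm} follows.
\end{proof}

\subsection{Local Fields in Quadratic Gibbs Measures}

Define the set of sites with a weak local field by
\[
\cS(x)=\big\{i\in[n]:|\ell_i(x)|<20\|J\|\big\}.
\]

\begin{lemma}\label{lem:fields}
If $\delta\in(0,1)$ and $h=\theta\one$ with $\theta\ge22\|J\|/\sqrt\delta$, then $|\cS(x)|\le\delta n$ for every $x\in\{\pm1\}^n$.
\end{lemma}

\begin{proof}
Each $i\in\cS(x)$ has $|(Ax)_i|>\theta-20\|J\|\ge2\|J\|/\sqrt\delta$, whereas $\sum_i(Ax)_i^2\le4\|J\|^2n$.
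\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{The Bochner Argument}

Summing over pairs of spins, as in~\cite{BCDP,Wang}, turns Lemma~\ref{lem:twospin} into a bound on the spectral gap.

\begin{lemma}\label{lem:bochner}
If $\|\Sigma(x)M(x)\Sigma(x)\|\le1-\gamma$ for every $x$, then $\gap(P)\ge\gamma/n$.
\end{lemma}

\begin{proof}
Write $g=(g_1,\dots,g_n)$. By~\eqref{eq:diag} and~\eqref{eq:cross}, every $f$ satisfies
\[
\langle Lf,Lf\rangle=\sum_{i,j}\langle D_if,D_jf\rangle
\ge\EE\big[\|g\|^2-g^\top\Sigma M\Sigma\,g\big]
\ge\gamma\,\EE\|g\|^2=\gamma\,\langle f,Lf\rangle .
\]
Thus each eigenvalue $\lambda$ of $L$ has $\lambda^2\ge\gamma\lambda$. By~\eqref{eq:diag}, $L$ is positive semidefinite and vanishes only on constants. So $0$ is a simple eigenvalue, and all the others are at least $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

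It remains to check the hypothesis of Lemma~\ref{lem:bochner} with $\gamma=1/5$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$, and write $\cS=\cS(x)$ and $K=\|J\|$. Split $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ keeps the diagonal entries in $\cS$ and $\Sigma_2$ keeps the others. Then $\|\Sigma_1\|\le\|\Sigma\|\le1$ and $\|\Sigma_2\|\le1/\cosh(20K)\le2e^{-20K}$. By Lemma~\ref{lem:fields} and~\eqref{eq:hyp} we have $\|J_{\cS,\cS}\|\le1/5$. Applying~\eqref{eq:norm} to $\cS$ and to $[n]$ gives
\[
\|\Sigma M\Sigma\|\le\|\Sigma_1M\Sigma_1\|+\|\Sigma_1M\Sigma_2\|+\|\Sigma_2M\Sigma\|
\le\varphi(1/5)+4e^{-20K}\varphi(K).
\]
The first term is $\frac25+\frac2{25}e^{4/5}<\frac35$. Since $\varphi(K)\le2K(1+K)e^{4K}\le2Ke^{5K}$, the second is at most $8Ke^{-15K}\le\frac8{15e}<\frac15$. Hence $\|\Sigma M\Sigma\|\le\frac45$ at every $x$, and Lemma~\ref{lem:bochner} gives $\gap(P)\ge1/(5n)$.

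The nontrivial eigenvalues of the lazy kernel therefore lie in $[0,1-\frac1{10n}]$. By the standard spectral bound for reversible chains~\cite[Section~12.2]{LP}, the total variation distance to $\nu$ after $t$ steps is at most $e^{-t/(10n)}/\min_x\nu(x)$. The exponent in~\eqref{eq:gibbs} is at most $Kn/2+\|h\|_1$ in absolute value, so
\begin{equation}\label{eq:numin}
\log\big(1/\min\nolimits_x\nu(x)\big)\le n\log2+Kn+2\|h\|_1 .
\end{equation}
As $\|h\|_1=\theta n$, the stated bound on $t$ follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:SK}}

Condition~\eqref{eq:hyp} is verified by a union bound, as in~\cite{BER}. We use the standard GOE estimate (see~\cite{DS})
\[
\PP\Big(\|W_{\cS,\cS}\|>2\sqrt{|\cS|/n}+u\Big)\le2e^{-nu^2/4},\qquad\cS\subseteq[n],\ u\ge0 .
\]

\begin{proof}[Proof of Corollary~\ref{cor:SK}]
For $\delta\in(0,1)$ let $\alpha=\delta\log(e/\delta)\ge\delta$. There are at most $e^{\alpha n}$ sets of size at most $\delta n$. Apply the estimate to each of them with $u=3\sqrt\alpha$, and to $[n]$ with $u=1$. With probability at least $1-2e^{-\alpha n}-2e^{-n/4}$,
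\begin{equation}\label{eq:GOE}
\max_{|\cS|\le\delta n}\|W_{\cS,\cS}\|\le5\sqrt{\delta\log(e/\delta)}\qquad\text{and}\qquad\|W\|\le3 .
\end{equation}
Choose $\delta=\delta(\beta)$ so that $5\beta\sqrt\alpha\le1/5$. On the event~\eqref{eq:GOE}, Theorem~\ref{thm:main} applies to $J=\beta W$ for all $\theta\ge\theta_0(\beta)\coloneqq66\beta/\sqrt\delta$.
\end{proof}

\section{Further Applications and Open Questions}\label{sec:further}

The field entered the bound on the gap only through Lemma~\ref{lem:fields}. It may therefore have arbitrary signs and some small entries, an extension indicated in~\cite[Section~4]{BER}.

\begin{proposition}\label{prop:general}
Assume~\eqref{eq:hyp}, and suppose that $|h_i|\ge23\|J\|/\sqrt\delta$ for all but at most $\delta n/2$ indices $i$. Then $\gap(P)\ge1/(5n)$.
\end{proposition}

\begin{proof}
Apart from the exceptional indices, each $i\in\cS(x)$ has $|(Ax)_i|>3\|J\|/\sqrt\delta$. Hence $|\cS(x)|\le\delta n/2+4\delta n/9\le\delta n$ for every $x$, and the proof of Theorem~\ref{thm:main} applies.
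\end{proof}

For the SK model at large $\beta$, our proof gives $\theta_0(\beta)=O(\beta^2\sqrt{\log\beta})$ and mixing time $O(n^2)$. The longer argument of~\cite{PS} does better on both counts: it needs only a field of order $\beta\sqrt{\log\beta}$ and gives mixing time $O(n\log n)$. We do not know whether the present argument can reach such fields. A natural place to look for the gain is Lemma~\ref{lem:bochner}, which asks for a bound at every configuration, however unlikely.

\subsection{\texorpdfstring{$\mathbb{Z}_2$}{Z2}-Synchronization with side information}

A uniformly random signal $z\in\{\pm1\}^n$ is observed through $Y=\frac\lambda nzz^\top+W$ and $y=\eta z+\xi$. Here $W$ is a GOE matrix, $\xi\sim\cN(0,I_n)$, and $z,W,\xi$ are independent. The posterior law of $z$ is~\eqref{eq:gibbs} with $J=\lambda Y$ and $h=\eta y$. Proposition~\ref{prop:general} gives the following form of~\cite[Corollary~4.1]{BER}.

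\begin{corollary}
For each $\lambda>0$ and each sufficiently large fixed $\eta$, depending only on $\lambda$, lazy Glauber dynamics for the posterior mixes in $O_{\lambda,\eta}(n^2)$ steps with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Choose $\delta$ with $5\lambda\sqrt{\delta\log(e/\delta)}+\lambda^2\delta\le1/5$. On the event~\eqref{eq:GOE}, condition~\eqref{eq:hyp} holds and $\|J\|\le3\lambda+\lambda^2$. The variables $|h_i|$ are independent copies of $|\eta^2+\eta\xi_1|$. For large $\eta$, each is below $23(3\lambda+\lambda^2)/\sqrt\delta$ with probability at most $\delta/4$. By the law of large numbers, with probability $1-o(1)$ Proposition~\ref{prop:general} applies and $\|h\|_1=O_\eta(n)$. The mixing bound follows from~\eqref{eq:numin} as before.
\end{proof}

\section*{Acknowledgments and use of AI}

The mixing theorem and its two applications are due to Bandeira, El Alaoui and R\"odder; what is offered here is a different proof, with explicit constants. The expansion of $L^2$ and the sum over squares in~\eqref{eq:square} come from~\cite{BCDP}, and the reduction of~\eqref{eq:gibbs} to a two-spin estimate follows~\cite{Wang}. This paper was written by an AI model.

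\end{document}
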